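# The best-case cost of proposal programs that add noise to a heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposal program can run a randomized heuristic, add noise to the result, and estimate its own density from $K$ replicates. We determine the best that such programs can do in $\mathbb R^d$. We assume that the program ignores the sampler's current state, and that the heuristic's output is no more concentrated, in any $L^p$ norm, than the target shrunk by a factor $t\in(0,1]$. The case $t=1$ includes a heuristic that samples the target exactly, and the results there hold for every noise distribution. On every log-concave target, an algorithm that gives nonnegative weights to the program's outputs and is valid for all heuristics needs $(1.1166\ldots)^{d-o(d)}$ executions to estimate the normalizing constant or to move a stationary Markov chain. On every bounded target density, $K$ times the second moment of the $K$-replicate importance weight is at least $(27/16)^{d/2}$, and the $K$-replicate Metropolis-Hastings chain has spectral gap at most $(1-K^{-2/d}/4)^{d/2}$. For every $t$, explicit targets match the first bound in the exponent and the other two up to polynomial factors.

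## 1 Introduction

Cusumano-Towner and Mansinghka [1] showed that a sampler with internal random choices can serve as a proposal in importance sampling (IS) and Metropolis-Hastings (MH). Its intractable density is replaced by an average over $K$ executions. Their recommended design runs a black-box heuristic and adds noise of a learned size. They demonstrated it with two continuous parameters, and left open how performance depends on $K$. We ask how far the design can be taken if the noise, the number of replicates, the inference algorithm, and even the target are chosen as favourably as possible.

We give three results.

First, for any program whose internal choices precede its outputs, we determine within a constant factor how much valid weight a black-box algorithm can place on the outputs of $T$ executions.

Second, for programs that add noise to a heuristic of given spread, we find the exact exponential rate of the cheapest log-concave problem in dimension $d$. The rate is positive even when the heuristic is a perfect sampler. Polynomial cost requires a heuristic whose spread is $O(\sqrt{\log d/d})$ times that of the target.

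Third, for the same programs and all bounded target densities, we find the best possible performance of the two samplers of [1] at every $K$, up to polynomial factors. For IS the best choice of $K$ is exponential in $d$. For MH it is $K=1$.

The last two results rest on a correspondence between triangles and the sharp form of Young's convolution inequality. The same triangle gives both a bound for all targets and the example that attains it.

## 2 Notation

Let $\pi$ be a normalized target density on $\mathbb R^d$. A *program* draws an internal trace $h$ from a law $\nu$ and then an output $z$ from a density $q_h$. It may depend on the problem instance, which we suppress, but not on the state of a sampler.

A *heuristic-plus-noise program* has
$$h=(\lambda,w),\qquad q_h(z)=k_\lambda(z-w).$$
Here $\lambda$ collects random tuning parameters, $w\in\mathbb R^d$ is the output of the heuristic, and each $k_\lambda$ is an everywhere positive density. This is the data flow of [1, Section 5]. The noise may be designed with full knowledge of $\pi$ and $\nu$.

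For $0<t\le1$, the heuristic has *spread at least $t$* if $w$ has a conditional density $\mu_\lambda$ given $\lambda$ and
$$\mathbb E\|\mu_\lambda\|_p\le t^{-d(1-1/p)}\|\pi\|_p\qquad\text{for all }1<p<\infty. \tag{1}$$
Norms are taken with respect to Lebesgue measure. Equality holds when $\lambda$ is constant and $w=tZ$ with $Z\sim\pi$, and for any translate of this $w$. An exact sampler has $t=1$.

Given independent traces $h_1,\dots,h_K$, put
$$\hat\xi(z)=\frac1K\sum_{i=1}^Kq_{h_i}(z).$$
The SIMULATE procedure of [1] is equivalent to drawing $z\sim\hat\xi$ and returning $(z,\hat\xi(z))$. The ASSESS procedure evaluates a fresh copy of $\hat\xi$ at a given point.

## 3 Exact Monte Carlo with a black-box proposal program

Consider an algorithm that knows $\pi$ and the family $(q_h)$ but not $\nu$. It may use private randomness and unlimited computation. It observes independent executions $(h_1,z_1),(h_2,z_2),\dots$, stops at a stopping time $\tau$, and gives weights $W_i\ge0$ to $z_1,\dots,z_\tau$. An execution with its output fixed reveals only a fresh trace, so this model covers such executions too.

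Call the algorithm *sound* if
$$\mathbb E\sum_{i\le\tau}W_i\,1\{z_i\in A\}\le\pi(A)\qquad\text{for every Borel set $A$ and every trace law $\nu$.}$$
Its *yield* within $T$ executions is
$$Y_T=\mathbb E\Big[\min\Big(1,\sum_{i\le\tau}W_i\Big)1\{\tau\le T\}\Big].$$

Two families of algorithms motivate these definitions.

- **Importance samplers.** A sampler that is properly weighted for every $\nu$ is sound once its weights are scaled to have expected sum one. It may share replicates between particles and choose $K$ adaptively. If, with probability $1/2$, it stops by time $T$ and estimates the normalizing constant within a factor two, then $Y_T\ge1/4$.
- **Markov chains.** Suppose a chain preserves $\pi$ for every $\nu$ and moves only to outputs of the program. Start it from $\pi$, run a fixed number of steps, and give weight one to the final state if it is such an output. Then $Y_T$ is the probability of finishing within $T$ executions at a new state. Multiple tries, delayed rejection, and Bernoulli factories are all allowed.

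Define
$$\omega(z)=\mathbb E\min\{\pi(z),q_h(z)\},\qquad \Gamma_T=\int\min\{\pi(z),T\omega(z)\}\,dz .$$

**Theorem 1.** *For every target and program, every sound algorithm has $Y_T\le e\,\Gamma_T$. The algorithm that makes $T$ executions and sets*
$$W_i=\min\Big\{1,\ \frac{\pi(z_i)}{\sum_{j\le T}q_{h_j}(z_i)}\Big\}$$
*is sound and has $Y_T\ge(1-1/e)^2\,\Gamma_T$.*

The proof is in Appendix A.1. The second algorithm is the balance heuristic of Veach and Guibas [3] with truncated weights. The theorem shows that the value of a program depends on how its conditional densities $q_h$ overlap the target. An accurate marginal density is not enough.

## 4 Application: Proposals that add noise to a heuristic

Define
$$\gamma(t)=\max_{0<r\le1}\ re^{1-r}\sqrt{1-t^2r^2/4}.$$
Then $1/\gamma(1)=1.1166\ldots$, and $\gamma(t)\le e^{-t^2/10}$ for all $t\in(0,1]$.

**Theorem 2.** *(a) Let $\pi$ be log-concave. For every heuristic-plus-noise program of spread at least $t$, every sound algorithm, and every $L\in[0,d]$,*
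$$Y_T\le e^{-L^2/(4d)}+T\,e^{1+t^2L/4}\,\gamma(t)^d. \tag{2}$$
*In particular, if $d\ge9$ and $Y_T\ge1/4$, then $T\ge\frac1{20}\,\gamma(t)^{-d}e^{-3t^2\sqrt d/4}$.*

*(b) Fix $t$ and $\varepsilon>0$. Let $\pi(z)\propto e^{-d|z|}$ and $w=tZ$ with $Z\sim\pi$. There are a noise density and a sound algorithm using $\lceil\gamma(t)^{-d}e^{\varepsilon d}\rceil$ executions such that*
$$\sup_{|f|\le1}\mathbb E\Big|\sum_iW_if(z_i)-\int f\pi\Big|\to0\qquad(d\to\infty).$$

The proof is in Appendix A.3. With a perfect heuristic and narrow noise, the marginal law of the output is arbitrarily close to $\pi$ in total variation. The exponential cost in that case comes entirely from having to remain valid for other heuristics.

One might replace additive noise by an arbitrary learned density for $z$ given $(\lambda,w)$. This does not help if the learned density must rely on the heuristic to locate the target.

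**Corollary 3.** *Let $\pi$ be log-concave, let $(\lambda,w)$ satisfy (1), and let $(q_{\lambda,w})$ be any family of output densities. Consider the problems obtained by translating $\pi$ and $w$ by a common vector while keeping this family fixed. For every $T$, $L\in[0,d]$ and $\varepsilon>0$, there is a translation on which every sound algorithm obeys (2) with $\varepsilon$ added to the right side.*

## 5 Choosing the number of replicates

Log-concavity cannot simply be dropped from Theorem 2. The example in Appendix A.5 has $\Gamma_1\ge1/24$ in every dimension $d\ge2$. For the two samplers of [1], however, the usual measures of efficiency can be bounded with no assumption on the shape of $\pi$.

The IS weight $\pi(z)/\hat\xi(z)$ has mean one and second moment
$$V_K=\mathbb E\int\frac{\pi(z)^2}{\hat\xi(z)}\,dz .$$
With $N$ particles, the sampler makes $NK$ executions and estimates the normalizing constant with relative variance $(V_K-1)/N$.

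Let $y_*$ be the smaller root of $3ty^2-2(1+t^2)y+t$, and let $K_*=(1-y_*^2)^{-d/2}$. For real $K\ge1$ put
$$y=\min\Big\{y_*,\sqrt{1-K^{-2/d}}\Big\},\qquad \Phi(K)=\Big(1+\frac{(t-y)^2}{1-y^2}\Big)^{d/2}\min\Big\{1,\frac{K_*}K\Big\}. \tag{3}$$

**Theorem 4.** *(a) For every bounded target density, every heuristic-plus-noise program of spread at least $t$, and every $K$,*
$$V_K\ge\Phi(K)\qquad\text{and}\qquad KV_K\ge K_*\Phi(K_*).$$

*(b) There is an absolute constant $C$ with the following property. For all $d\ge2$, $t$ and $K$, some bounded target and noise density, with $w=tZ$, satisfy $V_{K'}\le C(1+d\,\Phi(K))$ for all $K'\ge CKd^3\log d$.*

The proof is in Appendix A.4. At $t=1$,
$$K_*=(9/8)^{d/2},\qquad\Phi(K_*)=(3/2)^{d/2},\qquad K_*\Phi(K_*)=(27/16)^{d/2}\approx1.299^d.$$
Any subexponential $K$ gives $V_K\ge2^{d/2-o(d)}\approx1.414^d$. Thus exponentially many replicates can more than repay their cost.

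The MH transition of [1] uses two independent copies $\hat\xi,\hat\xi'$. From $z$ it draws $z'\sim\hat\xi'$ and accepts with probability
$$\min\Big\{1,\frac{\pi(z')\hat\xi(z)}{\pi(z)\hat\xi'(z')}\Big\}.$$
Its spectral gap $\mathrm{gap}_K$ is the infimum of $\frac12\mathbb E(f(Z_1)-f(Z_0))^2/\mathrm{Var}_\pi f$, where $(Z_0,Z_1)$ is one stationary step. Put
$$u=\max\big\{K^{-1/d},\sqrt{1-t^2}\big\},\qquad G(K)=\Big(1-\Big(\frac{t^2+u^2-1}{2tu}\Big)^2\Big)^{d/2}. \tag{4}$$

**Theorem 5.** *(a) For every bounded target density, every heuristic-plus-noise program of spread at least $t$, and every $K$,*
$$\mathrm{gap}_K\le G(K)\qquad\text{and}\qquad \mathrm{gap}_K/K\le G(1)=(1-t^2/4)^{d/2}.$$

*(b) For all $d\ge2$, $t$ and $K$, some bounded target and noise density, with $w=tZ$, satisfy $\mathrm{gap}_K\ge G(K)/(2304\,d)$.*

The proof is in Appendix A.5. At $t=1$ we have $G(K)=(1-K^{-2/d}/4)^{d/2}$. A spectral gap of $1/2$ with a perfect heuristic therefore requires $K\ge(d/6)^{d/2}$.

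## 6 Example: Averaging the heuristic before adding noise

Let $\pi=N(\eta,I_d)$. Suppose the heuristic returns exact draws, and the rest of the program does not know $\eta$. By Theorem 2, adding noise to one draw costs exponentially many executions.

Now let $w$ be the mean of $m$ draws, and add noise $k=N(0,2\sigma^2I_d)$ with $\sigma^2=\frac12+\frac1m$. The function $\pi^2$ is a constant multiple of the density of $N(\eta,I_d/2)$, and $w\sim N(\eta,I_d/m)$. A Gaussian integral gives
$$V_1=\mathbb E\int\frac{\pi(z)^2}{k(z-w)}\,dz=(2\sigma^2)^{d/2}=(1+2/m)^{d/2}.$$
So $m=d$ runs of the heuristic and a single replicate give $V_1\le e$.

The averaged heuristic has spread $m^{-1/2}$. Theorem 2 then shows that $m=\Omega(d/\log d)$ is necessary for yield $1/4$ at polynomial cost, whatever the noise and the sound algorithm. Here runs of the heuristic are exponentially more useful for sharpening $w$ than for estimating the proposal density.

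## 7 Related work

Lew, Cusumano-Towner and Mansinghka [2] extend proposal programs to recursive inference over internal choices, and express weight variances through $\chi^2$ divergences. Those identities describe a given strategy. Our results optimize over strategies, noise distributions, and targets. Bornn et al. [4] and Sherlock, Thiery and Lee [5] show that averaging estimators gains little per unit of work in pseudo-marginal MCMC. Theorem 5 agrees with this principle, and Theorem 4 shows that it fails exponentially for IS with estimated proposals.

Noisy copies of approximate target samples are also used in layered and Markov chain importance sampling [6, 7, 8]. The closest recent analysis is by Aeckerle-Willems, Klebanov and Weissmann [9]. They prove error bounds for IS from a kernel density estimate, and a worst-case lower bound in one dimension. Our lower bounds hold at each target in the stated class and have sharp dependence on $d$ in the exponent. When density ratios can be evaluated, the necessary sample size is studied by Chatterjee and Diaconis [10] and Block and Shetty [11]. Theorem 1 is a counterpart in which only conditional densities are known.

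Bounds valid at every density go back to Devroye and Penrod [12] and Devroye [13], for the $L^1$ error of kernel estimates on the line. Biroli and Mézard [14] study kernel estimates with exponentially many samples in high dimension, for densities with suitable concentration properties.

Several ideas in the proofs are borrowed. Planting a rare component in a sampling law is used by Jacob and Thiery [15] and McAllester and Stratos [16]. The sharp Young inequality is due to Beckner [17] and Brascamp and Lieb [18], and its connection with high-dimensional balls underlies the proof in [18]. The moment bound for log-concave densities is from Fradelizi, Madiman and Wang [19]. Our examples use defensive mixtures [20]. Controlling an independence sampler through its worst holding probability is classical [21].

## 8 Discussion

Under condition (1), better noise and a better choice of $K$ cannot remove the exponential cost of the design in [1]. On log-concave targets, no sound replacement for its samplers can do so either. What helps is a heuristic much more concentrated than the target, such as an optimizer run close to convergence.

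The results have limits. Theorems 2, 4 and 5 require $w$ to have a density. They do not cover the atomic output of RANSAC on a fixed data set, although Theorem 1 does. We do not treat state-dependent proposals, signed weights, or methods that inspect the heuristic's code. Small yield means that the normalizing constant is usually underestimated, but a particular self-normalized expectation may still be accurate. Finally, $V_K$ and $\mathrm{gap}_K$ can be governed by regions of small mass. This is why their bounds hold for more targets than the bound on yield.

## A Proofs

Write $v$ for the volume of the unit ball in $\mathbb R^d$, and $U_R$ for the uniform density on the centred ball of radius $R$. When a noise density is specified by a lower bound of total mass less than one, the remaining mass is given to a Gaussian, so that the density is positive.

### A.1 Yield of a sound algorithm (Theorem 1)

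We first show that for every Borel set $D$,
$$Y_T\le\pi(D^c)+eT\int_D\omega. \tag{5}$$
Generate all of the first $T$ executions, whether or not they are requested, and set $W_i=0$ for $i>\tau$. Then $W_i1\{\tau\le T\}$ is a function of these executions and the private randomness.

For a trace $h$, let $S_h=\{z\in D:q_h(z)\ge\pi(z)\}$. Let $\psi_i(h)$ be the expectation of $W_i1\{\tau\le T,\ z_i\in S_h\}$ when $h_i=h$ and the other $T-1$ traces have law $\nu$.

Run the algorithm on the trace law $(1-1/T)\nu+\delta_h/T$. For each $i\le T$, consider the event that execution $i$ is the only one of the first $T$ to use the component $\delta_h$. These events are disjoint, and each has probability $T^{-1}(1-1/T)^{T-1}\ge1/(eT)$. Soundness with $A=S_h$ gives
$$\sum_{i\le T}\psi_i(h)\le eT\,\pi(S_h).$$
Integrating over $h\sim\nu$ gives, under the original law,
$$\mathbb E\sum_{i\le T}W_i1\{\tau\le T,\ z_i\in S_{h_i}\}\le eT\,\mathbb E\,\pi(S_h).$$

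The expected weight outside $D$ is at most $\pi(D^c)$. The probability that $z_i\in D\setminus S_{h_i}$ for some $i\le T$ is at most $T\,\mathbb E\int_{D\setminus S_h}q_h$. The sum of these three bounds dominates $Y_T$. Since
$$\pi(S_h)+\int_{D\setminus S_h}q_h=\int_D\min(\pi,q_h),$$
we obtain (5). Taking $D=\{T\omega\le\pi\}$ gives $Y_T\le e\Gamma_T$.

For the converse, let $M=\sum_{j\le T}q_{h_j}$. Given the traces, the stated weights put expected mass $\int_A\min(\pi,M)\le\pi(A)$ on $A$, so they are sound. If $X_i\in[0,1]$ are independent with total mean $m$, then
$$\mathbb E\min\Big(1,\sum_iX_i\Big)\ge1-\prod_i(1-\mathbb EX_i)\ge1-e^{-m}\ge(1-1/e)\min(1,m).$$
Apply this to the $W_i$, given the traces, to get $Y_T\ge(1-1/e)\,\mathbb E\int\min(\pi,M)$. Apply it to $X_i=\min\{1,q_{h_i}(z)/\pi(z)\}$ to get $\mathbb E\min(\pi,M)\ge(1-1/e)\min(\pi,T\omega)$ at each $z$ with $\pi(z)>0$. ∎

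### A.2 Two lemmas about triangles

Consider a nondegenerate triangle with sides $1,s,u$ and opposite angles $\alpha,\beta,\theta$. In the examples its sides are $|z|$, $|w|$ and $|z-w|$. If it is acute, define
$$a=1-\cot\beta\cot\theta,\qquad b=1-\cot\alpha\cot\theta,\qquad c=1-\cot\alpha\cot\beta .$$
The three products of cotangents are positive and sum to one. Hence $a,b,c\in(0,1)$ and $a+b+c=2$.

Let $\Delta=s\sin\theta$ be twice the area. The cotangents of the angles adjacent to a side of length $\ell$ sum to $\ell^2/\Delta$. Therefore
$$a=\frac{\cot\alpha}{\Delta},\qquad b=\frac{s^2\cot\beta}{\Delta},\qquad c=\frac{u^2\cot\theta}{\Delta}. \tag{6}$$

**Lemma 6.** *Let the triangle be acute, let (1) hold, and let the $k_\lambda$ be any densities. Then $g(z)=\mathbb E\,k_\lambda(z-w)^c$ satisfies*
$$\|g\|_{1/(1-a)}\le\Big(\Big(\frac st\Big)^{1-b}\frac{\sin\theta}{u^c}\Big)^d\|\pi\|_{1/b}.$$

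*Proof.* The sharp Young inequality [17, 18] states that for $a,b,c\in(0,1)$ with sum $2$,
$$\|f_1*f_2\|_{1/(1-a)}\le B^d\|f_1\|_{1/b}\|f_2\|_{1/c},\qquad B^2=\prod_{x=a,b,c}\frac{(1-x)^{1-x}}{x^x}.$$
Substitute the cotangent products in the numerators and (6) in the denominators. The exponent of $\cot\alpha$ is $(1-b)+(1-c)-a=0$, and the other cotangents cancel in the same way. This leaves
$$B=\frac{\Delta}{s^bu^c}=\frac{s^{1-b}\sin\theta}{u^c}.$$
Now $g=\mathbb E[\mu_\lambda*k_\lambda^c]$ and $\|k_\lambda^c\|_{1/c}=1$. Minkowski's inequality and (1) with $p=1/b$ finish the proof. ∎

**Lemma 7.** *Suppose $s^2+u^2\ge1$. If $w\sim U_s$ and $|z|\le1$, then $\Pr(|z-w|\le u)\ge\sin^d\theta/(4d)$.*

*Proof.* Take $z$ on the positive first axis. Each line parallel to this axis meets the balls $\{|w|\le s\}$ and $\{|w-z|\le u\}$ in intervals whose overlap does not increase with $|z|$. So we may assume $|z|=1$.

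The intersection of the balls is convex. It contains a $(d-1)$-dimensional disc perpendicular to the axis, of radius $\rho=s\sin\theta\le\min(s,u)$. It also contains the axial segment $[1-u,s]$, whose length is
$$s+u-1\ge s+u-\sqrt{s^2+u^2}\ge\min(s,u)/2\ge\rho/2 .$$
The unit ball of $\mathbb R^{d-1}$ has volume at least $v/2$. The convex hull of the disc and the segment therefore has volume at least $(v/2)\rho^{d-1}(\rho/2)/d$. Divide by $vs^d$. ∎

### A.3 Log-concave targets (Theorem 2 and Corollary 3)

The logarithm of the expression defining $\gamma(t)$ is at most $-(1-r)^2/2-t^2r^2/8\le-t^2/10$. This proves the stated bound on $\gamma$. Its derivative is positive near $0$ and negative at $1$, so the maximizer $r$ lies in $(0,1)$ and satisfies
$$1-r=\frac{t^2r^2}{4-t^2r^2}.$$
Rearranging gives $1-r=t^2r^2(2-r)/4\le t^2/4$.

Use the acute triangle with $s=tr$ and $u=1$. It has $\alpha=\theta$ and $\cos\theta=tr/2$. Thus
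$$b=1-\cot^2\theta=r,\qquad\gamma(t)=re^{1-r}\sin\theta .$$

**Part (a).** Let $H=-\int\pi\log\pi$. By [19, Theorem 2.9], the function $p\mapsto\log(p^d\int\pi^p)$ is concave on $(0,\infty)$ for log-concave $\pi$. Its tangent at $p=1$ gives
$$\int\pi^p\le\exp\{-(p-1)H+d(p-1-\log p)\}. \tag{7}$$

Let $D=\{\pi\ge e^{-H-L}\}$ and $x=L/(2d)\le1/2$. Apply Markov's inequality to $\pi(Z)^{-x}$, and use (7) with $p=1-x$. Since $-x-\log(1-x)\le x^2$,
$$\pi(D^c)\le e^{-xL+dx^2}=e^{-L^2/(4d)}.$$

Because $(1-c)/a=1-(1-r)/a$, the definition of $D$ gives
$$\|1_D\pi^{1-c}\|_{1/a}\le e^{(1-r)(H+L)}.$$
Inequality (7) with $p=1/r$ gives
$$\|\pi\|_{1/r}\le e^{-(1-r)H}(e^{1-r}r^r)^d.$$
Finally, $\omega\le\pi^{1-c}g$. Hölder's inequality and Lemma 6 yield
$$\int_D\omega\le e^{(1-r)L}\big(r^{1-r}\sin\theta\cdot e^{1-r}r^r\big)^d\le e^{t^2L/4}\gamma(t)^d. \tag{8}$$
Together with (5), this proves (2). The last assertion follows by taking $L=3\sqrt d$, since $(1/4-e^{-9/4})/e>1/20$.

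**Part (b).** Here $\pi(z)=d^de^{-d|z|}/(d!\,v)$. By Stirling's formula, $\pi(z)=e^{d(1-|z|)+o(d)}/v$ uniformly in $z$. The radius $|Z|$ has a gamma law with mean $1$ and variance $1/d$. With $\delta=d^{-1/3}$, the shell $\{1-\delta\le|z|\le1+\delta\}$ therefore has mass $1-o(1)$.

Choose $k\ge\frac12U_{1+\delta}$, and fix $z$ in the shell. On the ball of radius $(1+\delta)tr$, the density of $w$ is at least $t^{-d}e^{d(1-r)-o(d)}/v$. Lemma 7, scaled by $1+\delta$, gives
$$\Pr(|z-w|\le1+\delta)\ge r^de^{d(1-r)-o(d)}\sin^d\theta=\gamma(t)^de^{-o(d)}.$$
On this event, $k(z-w)\ge e^{-o(d)}\pi(z)$.

Among $T=\lceil\gamma(t)^{-d}e^{\varepsilon d}\rceil$ executions, the number of such events is binomial with mean at least $e^{\varepsilon d-o(d)}$. By Chebyshev's inequality it exceeds half its mean with probability $1-o(1)$, uniformly over the shell. Put
$$M=\sum_{j\le T}k(\cdot-w_j),\qquad S=\{M\ge e^{\varepsilon d/2}\pi\}.$$
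We have shown that $\mathbb E\,\pi(S^c)\to0$.

Use the weights $W_i=\pi(z_i)/M(z_i)$. They are unbiased given the traces, and hence sound. Given the traces, the part of $\sum_iW_if(z_i)$ that comes from $S$ has mean $\int_Sf\pi$ and variance at most $\int_S\pi^2/M\le e^{-\varepsilon d/2}$. The expected weight outside $S$ is $\pi(S^c)$. The mean absolute error is therefore at most $e^{-\varepsilon d/4}+2\,\mathbb E\,\pi(S^c)$, which tends to zero. ∎

**Corollary 3.** For $x\in\mathbb R^d$, define noise densities $k^x_\lambda(\cdot)=q_{\lambda,x}(x+\cdot)$, and let
$$F(x,\lambda,w)=\int_D\min\{\pi(z),k^x_\lambda(z-w)\}\,dz\in[0,1].$$
For each fixed $x$, inequality (8) gives $\mathbb EF(x,\lambda,w)\le e^{t^2L/4}\gamma(t)^d$.

In the problem translated by $\eta$, the integral of $\omega$ over $D+\eta$ equals $\mathbb EF(w+\eta,\lambda,w)$. Its average over $\eta$ in a cube $Q$ is at most
$$e^{t^2L/4}\gamma(t)^d+\mathbb E\,\frac{\mathrm{vol}((Q+w)\setminus Q)}{\mathrm{vol}(Q)}.$$
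The last term tends to zero as $Q$ grows, by bounded convergence. Make it smaller than $\varepsilon/(eT)$, choose an $\eta$ whose value is at most the average, and apply (5) to $D+\eta$. ∎

### A.4 Second moment of the importance weights (Theorem 4)

**Part (a).** For $0<y\le y_*$, take the triangle with $s=t$ and $\cos\theta=y$. Then
$$u^2=1+t^2-2ty,\qquad\frac{u^2}{\sin^2\theta}=1+\frac{(t-y)^2}{1-y^2}.$$
The polynomial $P(y)=3ty^2-2(1+t^2)y+t$ has $P(0)>0$ and $P(t)=t^3-t$. Hence $y_*<t$ when $t<1$, and $y_*=1/3$ when $t=1$. It follows that $t^2+u^2-1=2t(t-y)>0$. Also $y>0$ and $t\le1$, so the triangle is acute.

By (6), $c=u^2y/(t(1-y^2))$. Thus $c\le1/2$ is equivalent to $P(y)\ge0$, which holds here, with equality at $y_*$.

Subadditivity of $x\mapsto x^c$ gives
$$\mathbb E\,\hat\xi(z)^c\le K^{1-c}g(z). \tag{9}$$
By Jensen's inequality, $\mathbb E[1/\hat\xi]\ge(K^{1-c}g)^{-1/c}$. Therefore $\|\pi^{2c}/g\|_{1/c}\le K^{1-c}V_K^c$.

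The function $g$ is positive, and it is finite almost everywhere by Lemma 6. Write
$$\pi=\pi^{1-2c}\cdot\frac{\pi^{2c}}g\cdot g.$$
Apply Hölder's inequality with reciprocal exponents $1-2c$, $c$ and $1-a$, whose sum is $b$. The first factor has norm one (it is the constant $1$ if $c=1/2$). With Lemma 6,
$$\|\pi\|_{1/b}\le K^{1-c}V_K^c\Big(\frac{\sin\theta}{u^c}\Big)^d\|\pi\|_{1/b}.$$
Since $\pi$ is bounded, its norm is finite and cancels. We obtain
$$V_K\ge\Big(\frac u{\sin\theta}\Big)^d\big(K\sin^d\theta\big)^{-(1-c)/c}.$$

For $1<K\le K_*$, choose $y$ so that $K\sin^d\theta=1$. For $K=1$, the last factor is at least one, and we let $y\downarrow0$. Both choices give $V_K\ge\Phi(K)$. Choosing $y=y_*$ gives $KV_K\ge K_*\Phi(K_*)$ for every $K$. This is also the first claim when $K\ge K_*$.

**Part (b).** Take $y$ from (3) and the triangle above, now allowing $y=0$. Let
$$J=\min\big\{2d,\ \lceil\log_2\max(1,K/K_*)\rceil\big\}.$$
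Then $2^J\sin^{-d}\theta\le2K$.

Put $R_j=d^{J-j}$ for $0\le j\le J$. Put $m_j=2^{-j-1}$ for $j<J$, and $m_J=2^{-J}$. Choose
$$\pi=\sum_{j=0}^Jm_jU_{R_j},\qquad k\ge\tfrac14U_u+\tfrac14U_{2R_0}+\tfrac1{16}\sum_{j<J}(3/4)^j\,U_{(1+1/d)R_j}.$$
Each ball will be covered from the next smaller ball, and the smallest from itself.

For $|z|\le R_j$, one replicate has $k(z-w)\ge\kappa_j$ with probability at least $\ell_j$, where
$$\ell_j=m_{j+1},\quad\kappa_j=\frac{(3/4)^j}{16e\,vR_j^d}\quad(j<J),\qquad\ell_J=\frac{2^{-J}\sin^d\theta}{4d},\quad\kappa_J=\frac1{4vu^d}.$$
For $j<J$ this follows from the event $|w|\le R_j/d$. For $j=J$ it follows from Lemma 7. In addition, $k(z-w)\ge1/(4v(2R_0)^d)$ always holds on the support of $\pi$.

By Chernoff's bound, fewer than $K'\ell_j/2$ of $K'$ replicates succeed with probability at most $e^{-K'\ell_j/8}\le e^{-K'\ell_J/8}$. This is at most $(2R_0)^{-d}$ once $K'\ge64Kd^2(2d+1)\log d$. For such $K'$,
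$$I_j:=\sup_{|z|\le R_j}\mathbb E\frac1{\hat\xi(z)}\le\frac2{\ell_j\kappa_j}+4v .$$

Minkowski's inequality in $L^2(\mathbb E[1/\hat\xi(z)]\,dz)$ gives
$$\sqrt{V_{K'}}\le\sum_{j=0}^J\Big(\frac{m_j^2I_j}{vR_j^d}\Big)^{1/2}.$$
For $j<J$ the quantity in parentheses is $O((2/3)^j)$, because $m_{j+1}\ge m_j/2$. These terms have a bounded sum. For $j=J$ the quantity is at most
$$32d\,2^{-J}(u/\sin\theta)^d+4.$$
If $J<2d$, then $2^{-J}(u/\sin\theta)^d\le\Phi(K)$. If $J=2d$, the displayed expression is bounded, because $u^2/\sin^2\theta\le2$. ∎

### A.5 Spectral gap of Metropolis-Hastings (Theorem 5)

On $\{\pi>0\}$, put $X=\hat\xi/\pi$ and $X'=\hat\xi'/\pi$. Accepted moves from $z$ to $z'$ have density
$$\pi(z')\,\mathbb E\min\{X(z),X'(z')\}. \tag{10}$$

**Part (a).** Integrate (10) over $z'$. For any $c\in(0,1)$, the acceptance probability $A(z)$ satisfies
$$A(z)\le\mathbb E\min\{X(z),1\}\le\mathbb EX(z)^c\le K^{1-c}g(z)/\pi(z)^c,$$
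where the last step is (9).

Testing the spectral gap on the indicator of a set $S$ gives
$$\mathrm{gap}_K\le\frac{\int_SA\pi}{\pi(S)(1-\pi(S))}.$$
Since $\pi$ has no atoms, $S$ can be an arbitrarily small subset of a sublevel set of $A$. Hence $\mathrm{gap}_K\le A(z)\le1$ for $\pi$-almost every $z$. It follows that $\mathrm{gap}_K\,\pi\le K^{1-c}\pi^{1-c}g$ almost everywhere.

Take any acute triangle with $s=t$, and use its exponent $c$. Apply Hölder's inequality with $(1-c)+(1-a)=b$, then Lemma 6, and cancel $\|\pi\|_{1/b}$. This gives
$$\mathrm{gap}_K\le K^{1-c}\Big(\frac{\sin\theta}{u^c}\Big)^d .$$
The choice $u=1$ proves $\mathrm{gap}_K\le K(1-t^2/4)^{d/2}$.

If $K^{-1/d}>\sqrt{1-t^2}$, the choice $u=K^{-1/d}$ also gives an acute triangle. By the laws of sines and cosines, the bound becomes
$$(\sin\theta/u)^d=\sin^d\alpha=G(K).$$
Otherwise $G(K)=1$, and the claim has already been shown.

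**Part (b).** Take $u$ from (4) and $s=t$. Then $Ku^d\ge1$, $t^2+u^2\ge1$, and $G:=G(K)=(\sin\theta/u)^d$. Choose
$$\pi=\tfrac12U_1+\tfrac12U_d,\qquad k\ge\tfrac13U_u+\tfrac13U_{d+1}.$$
Let $\phi(z)=\mathbb E\min\{X(z),1\}$ and $D=\{1<|z|\le d\}$. Note that $\pi(D)\ge3/8$.

For $z\in D$, a replicate has $|w|\le1$ with probability at least $1/2$. In that case $k(z-w)/\pi(z)\ge2/(3e)$. Hence $\phi(z)\ge1/(3e)\ge1/9$. With $K=1$, this also proves the bound $\Gamma_1\ge1/24$ quoted in Section 5.

For $|z|\le1$, we have $\pi(z)\le1/v$. By Lemma 7, $X(z)$ stochastically dominates
$$X_0=\frac{N}{3Ku^d},\qquad N\sim\mathrm{Binomial}\Big(K,\frac{\sin^d\theta}{8d}\Big).$$
The mean of $X_0$ is $m=G/(24d)$, and its variance is at most $m/(3Ku^d)\le m/3$. Since $\min(x,1)\ge x-x^2$,
$$\phi(z)\ge m-m^2-m/3\ge m/2=\frac G{48d}.$$

Thus $\phi\ge G/(48d)$ on the whole support of $\pi$. By independence, $\mathbb E\min\{X(z),X'(z')\}\ge\phi(z)\phi(z')$. Restricting (10) to $z'\in D$ gives, for every $f\in L^2(\pi)$,
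$$\tfrac12\mathbb E(f(Z_1)-f(Z_0))^2\ge\frac12\cdot\frac G{48d}\cdot\frac19\int_D\!\int(f(z)-f(z'))^2\pi(z)\pi(z')\,dz\,dz'\ge\frac{G}{2304\,d}\,\mathrm{Var}_\pi f .$$
∎
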